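# Robust distributed model predictive control on networks of subexponential growth: size-independent stability and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Manzie (2020) proved that a robust distributed model predictive controller with tightened constraints and adaptive local terminal sets is input-to-state stable (ISS). Their estimate concerns one fixed network and gives no convergence rate. We prove that controllers of this form are exponentially ISS agent by agent, on the whole feasible set, with a linear gain and with constants independent of the number of agents and of the prediction horizon. Besides the usual terminal conditions and exact optimisation, we require uniform bounds on the local data, a ball of fixed radius inside each disturbance set, tightened set and terminal constraint set, and a graph of subexponential growth. Neither weak coupling nor a rank condition on the active constraints is needed. If the initial state and the disturbances keep a fixed relative margin from the boundaries of their sets, the response also decays exponentially with distance. Counterexamples show that subexponential growth is necessary among graph classes of bounded degree, and that size-independent stability can fail on a chain when the controller is designed without disturbances.

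## 1 Introduction

Distributed model predictive control (DMPC) is used to regulate networks of constrained subsystems. In its cooperative form, the agents jointly minimise a sum of local costs, and the terminal ingredients are chosen so that the problem can be solved by distributed optimisation (Conte et al., 2016).

Bounded disturbances are usually handled by tightening the constraints of a nominal prediction (Chisci et al., 2001; Mayne et al., 2005). Conte et al. (2013) applied this idea to coupled networks. Wang and Manzie (2020) combined it with the adaptive local terminal sets of Darivianakis et al. (2020), and proved recursive feasibility and input-to-state stability (ISS). Other work treats more flexible terminal sets (Aboudonia et al., 2020), localised closed-loop predictions (Amo Alonso et al., 2022), inexact optimisation (Belgioioso et al., 2022), finite-step Lyapunov functions (Noroozi & Sharifi, 2026) and online clustering (van Dijk et al., 2026).

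For a large network, ISS of the stacked state says little about a single agent. Small disturbances at many agents may add up at one of them, and the settling time may grow with the network. String stability (Swaroop & Hedrick, 1996) and scalable ISS (Besselink & Knorn, 2018) exclude such behaviour. For vehicle platoons, string stability can be enforced by adding dedicated constraints to the MPC problem (Dunbar & Caveney, 2012).

The closest results for an unmodified optimal controller concern spatial decay. They cover unconstrained linear-quadratic control (Shin et al., 2023; Zhou & Matias, 2026) and perturbations of the zero solution under decoupled dynamics (Grüne & Sperl, 2026). Inequality constraints have been treated through their active sets (Motee & Jadbabaie, 2009; Shin et al., 2022). Size-independent constants then require the active constraints to be uniformly linearly independent. This is a strong requirement on a closed loop, because a chain of saturated constraints can transmit a signal across the network without attenuation (Section 5.3). To our knowledge, no size-independent agent-wise ISS estimate was available for cooperative constrained MPC on its whole feasible set.

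This work strengthens the ISS theorem of Wang and Manzie (2020, Theorem 2) without adding constraints or cost terms to enforce scalability. Under the uniform Assumptions 1–5 below, the results are as follows.

- On graphs of subexponential growth, such as chains and lattices, every agent satisfies an exponential ISS estimate with a linear gain. It holds for all feasible initial states and all admissible disturbances. Its constants depend on neither the network size nor the horizon.
- Away from the boundaries of the feasible set and of the disturbance set, the response decays exponentially in both time and distance.
- Among graph classes of bounded degree, subexponential growth is also necessary for a size-independent agent-wise estimate.
- The estimate can fail for a nominal design. Designing for a full-dimensional disturbance set therefore brings a benefit beyond recursive feasibility.

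The main step shows that the plan minimising the total cost almost minimises every slowly varying reweighting of it. We use exponential weights in the manner of Combes and Thomas (1973), a technique applied to optimal control by Göttlich et al. (2025). We also use the classical device of mixing a feasible point with a strictly feasible one (Robinson, 1975). Here the weight is placed on a feasible direction, so no Lagrange multipliers appear, and robust recursive feasibility supplies the strict feasibility that is needed.

Section 2 states the problem and Section 3 recalls the controller. Section 4 contains the stability results, and Section 5 examines which design conditions are necessary. Section 6 treats a mass-spring-damper chain, and Section 7 concludes. Proofs are collected in the appendices.

**Notation.** The symbol $|\cdot|$ denotes the Euclidean norm, its induced matrix norm, or the cardinality of a set. The closed Euclidean ball of radius $r$ about the origin is $\mathbb B(r)$. The Minkowski sum and Pontryagin difference are $\oplus$ and $\ominus$. For a vector $x$ with one block $x_i$ per agent, $x_S$ collects the blocks in $S$. Given positive numbers $\varphi_i$, we write $\varphi x$ for the vector with blocks $\varphi_ix_i$, and set
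$$\|x\|_\infty:=\max_i|x_i|,\qquad \|x\|_\varphi^2:=\sum_i\varphi_i|x_i|^2 .$$

## 2 Problem statement

The agents $1,\dots,M$ are the vertices of a connected undirected graph with distance $d$. Let $\mathcal N_i:=\{j:d(i,j)\le1\}$. The dynamics are
$$x_i(k+1)=\sum_{j\in\mathcal N_i}A_{ij}x_j(k)+B_iu_i(k)+w_i(k),\tag{1}$$
or $x(k+1)=Ax(k)+Bu(k)+w(k)$ in stacked form. The state is measured. The disturbance lies in $\mathcal W:=\prod_i\mathcal W_i$, where each $\mathcal W_i$ is compact, convex and contains the origin. The constraints are
$$(x_{\mathcal N_i}(k),u_{\mathcal N_i}(k))\in\mathcal Z_i,\qquad i=1,\dots,M,\tag{2}$$
with $\mathcal Z_i$ compact and convex. They include separate constraints $x_i\in\mathcal X_i$, $u_i\in\mathcal U_i$, as in Wang and Manzie (2020), and also constraints shared by neighbours. The stage cost is $\ell:=\sum_i\ell_i$, where
$$\ell_i(x,u):=x_{\mathcal N_i}^\top Q_ix_{\mathcal N_i}+u_i^\top R_iu_i$$
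and $Q_i$, $R_i$ are symmetric.

A single number $L\ge2$ will bound all local data.

**Assumption 1.** For all $i,j$, the numbers $|\mathcal N_i|$, $|A_{ij}|$, $|B_i|$, $|Q_i|$ and $|R_i|$ are at most $L$. Moreover, $\mathcal Z_i\subseteq\mathbb B(L)$ and $\ell_i(x,u)\ge(|x_i|^2+|u_i|^2)/L$.

**Assumption 2.** For all $i$, $\mathcal W_i\supseteq\mathbb B(1/L)$.

Assumption 2 concerns the set for which the controller is designed. The actual disturbances may lie in a lower-dimensional subset of it.

**Definition 1.** A graph has *growth at most $g$* if $|\{j:d(i,j)\le r\}|\le g(r)$ for all $i$ and all integers $r\ge0$. The function $g$ is *subexponential* if $r^{-1}\ln g(r)\to0$ as $r\to\infty$.

We address two questions about the robust DMPC closed loop.

**Problem 1.** Does the effect of a local disturbance decay in time and distance, at rates independent of $M$?

**Problem 2.** Can $\|x(k)\|_\infty$ be bounded in terms of $\|x(0)\|_\infty$ and $\sup_l\|w(l)\|_\infty$ by an ISS estimate independent of $M$?

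## 3 Robust DMPC with adaptive local terminal sets

This section recalls the formulation of Wang and Manzie (2020), in a slightly more general form. The prediction horizon is $N\ge1$. Prediction steps are denoted by $t$ and closed-loop steps by $k$.

### 3.1 Constraint tightening

Let $K$ be a feedback gain, which need not be sparse, and let $A_K:=A+BK$. Define $\mathcal R(0):=\{0\}$ and $\mathcal R(t+1):=\mathcal R(t)\oplus A_K^t\mathcal W$. The tightened sets are
$$\bar{\mathcal Z}_i(t):=\mathcal Z_i\ominus\{(e_{\mathcal N_i},(Ke)_{\mathcal N_i}):e\in\mathcal R(t)\},\qquad 0\le t<N .$$

### 3.2 Separable terminal cost

The terminal cost is $V_f(x):=\sum_ix_i^\top P_ix_i$. The terminal gain $K_f$ has blocks $K_{f,ij}$ that vanish unless $j\in\mathcal N_i$. Put $A_f:=A+BK_f$.

**Assumption 3.** We have $|K_{f,ij}|\le L$ and $I/L\preceq P_i\preceq LI$. For all $x$,
$$V_f(A_fx)+\ell(x,K_fx)\le V_f(x).\tag{3}$$

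Inequality (3) follows by summing the relaxed local decrease conditions of Jokić and Lazar (2009), which are those used by Wang and Manzie (2020).

### 3.3 Adaptive local terminal sets

Each agent has a vector $a_i$ of terminal parameters, chosen online. Its terminal constraint is $(\bar x_i(N),a_{\mathcal N_i})\in\mathcal T_i$, with $\mathcal T_i$ compact and convex. Fixed terminal sets correspond to having no parameters. Let
$$\mathcal X_f:=\{x:\text{ there is }a\text{ with }(x_i,a_{\mathcal N_i})\in\mathcal T_i\text{ for all }i\}.$$

**Assumption 4.** Every $y\in\mathcal X_f\oplus A_K^{N-1}\mathcal W$ satisfies $A_fy\in\mathcal X_f$ and $(y_{\mathcal N_i},(K_fy)_{\mathcal N_i})\in\bar{\mathcal Z}_i(N-1)$ for all $i$.

**Assumption 5.** For all $i$ and $0\le t<N$, $\bar{\mathcal Z}_i(t)\supseteq\mathbb B(1/L)$ and $\mathbb B(1/L)\subseteq\mathcal T_i\subseteq\mathbb B(L)$.

**Remark 1.** Wang and Manzie (2020) use ellipsoids $x_i^\top F_ix_i\le\alpha_i$, together with local matrix inequalities that are affine in the numbers $\alpha_j^{1/2}$. These fit the form above with $a_i=\alpha_i^{1/2}-(\alpha_i^\circ)^{1/2}$. Assumption 5 asks for one reference choice $\alpha^\circ$ that is admissible with a uniform margin. In Assumption 4, the terminal controller must satisfy the tightened constraints, whereas their synthesis conditions use the original ones. The last stage of the shifted solution requires the tightened version.

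### 3.4 Robust DMPC optimisation problem

At time $k$, the agents solve
$$\begin{aligned}
\underset{\bar x,\bar u,a}{\text{minimise}}\quad&V_f(\bar x(N))+\sum_{t=0}^{N-1}\ell(\bar x(t),\bar u(t))\\
\text{subject to}\quad&\bar x(0)=x(k),\qquad \bar x(t+1)=A\bar x(t)+B\bar u(t),\\
&(\bar x_{\mathcal N_i}(t),\bar u_{\mathcal N_i}(t))\in\bar{\mathcal Z}_i(t),\qquad(\bar x_i(N),a_{\mathcal N_i})\in\mathcal T_i,
\end{aligned}\tag{4}$$
where the constraints hold for all $i$ and $0\le t<N$. They apply $u(k)=\bar u^*(0)$, which is unique by strict convexity. As in Wang and Manzie (2020), the problem is assumed to be solved exactly. The convex set of states for which (4) is feasible is denoted by $\mathcal F_N$.

We call the plant and the controller together a *design*. A design is *$L$-regular* if Assumptions 1–5 hold.

## 4 Properties of the closed-loop system

The first part of the next lemma is the known recursive feasibility result (Chisci et al., 2001; Wang & Manzie, 2020, Theorem 1). The second part says that any unused disturbance allowance moves the state into the interior of the feasible set.

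**Lemma 1 (Recursive feasibility with a margin).** *Consider an $L$-regular design and let $x(k)\in\mathcal F_N$. Then (2) holds at time $k$, and $x(k+1)\in\mathcal F_N$ for every $w(k)\in\mathcal W$. If $w(k)\in\theta\mathcal W$ with $0\le\theta<1$, then*
$$x(k+1)\in\Big(1-\frac{1-\theta}{2L^2}\Big)\mathcal F_N .$$

**Proof.** See Appendix A.1.

Our estimates involve the peak gain of the linear terminal controller. Let $\Lambda$ be any number such that
$$\Big\|\sum_{t=0}^NA_f^tv_t\Big\|_\infty\le\Lambda\max_t\|v_t\|_\infty\quad\text{for all }v_0,\dots,v_N.\tag{5}$$

**Lemma 2.** *For an $L$-regular design, $\Lambda$ can be chosen to depend only on*

1. *$L$ and $g$, if the graph has growth at most $g$ and $g$ is subexponential;*
2. *$L$, on any graph, if $K=K_f$;*
3. *$L$ and $N$, in every case.*

**Proof.** See Appendix A.2.

A positive vector $\varphi\in\mathbb R^M$ is called a *$\beta$-weight* if $\varphi_j\le e^\beta\varphi_i$ whenever $j\in\mathcal N_i$. Examples are $\varphi\equiv1$ and, for a fixed agent $i$, $\varphi_j=e^{-\beta d(i,j)}$. The following theorem answers Problem 1.

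**Theorem 1 (Weighted exponential ISS).** *Given $L$, $\Lambda$ and $\theta\in[0,1)$, there are $c,\beta>0$ and $\lambda\in(0,1)$ with the following property. Consider any $L$-regular design satisfying (5). If $x(0)\in\theta\mathcal F_N$ and $w(l)\in\theta\mathcal W$ for all $l$, then for every $\beta$-weight $\varphi$ and every $k\ge0$,*
$$\|x(k)\|_\varphi+\|u(k)\|_\varphi\le c\lambda^k\|x(0)\|_\varphi+c\sum_{l=0}^{k-1}\lambda^{k-1-l}\|w(l)\|_\varphi .\tag{6}$$

**Proof.** See Appendices A.3 and A.4.

**Corollary 1 (Decay in time and distance).** *Under the hypotheses of Theorem 1, every agent $i$ satisfies*
$$|x_i(k)|+|u_i(k)|\le c\sum_je^{-\beta d(i,j)/2}\Big(\lambda^k|x_j(0)|+\sum_{l=0}^{k-1}\lambda^{k-1-l}|w_j(l)|\Big).$$

**Proof.** Take $\varphi_j=e^{-\beta d(i,j)}$ in (6) and use $\|v\|_\varphi\le\sum_j\varphi_j^{1/2}|v_j|$. ∎

Under a subexponential growth bound, the kernel $e^{-\beta d(i,j)/2}$ has uniformly bounded row and column sums. For the signals allowed in Theorem 1, the $\ell_p$ gain over agents and time is then bounded independently of $M$ and $N$, for every $1\le p\le\infty$.

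The main result answers Problem 2. It requires no margin on the initial state or on the disturbance.

**Theorem 2 (Size-independent agent-wise ISS).** *Given $L$ and a subexponential function $g$, there are $c>0$ and $\lambda\in(0,1)$ with the following property. Consider any $L$-regular design on a graph of growth at most $g$, with any number of agents and any horizon. For every $x(0)\in\mathcal F_N$ and every disturbance sequence in $\mathcal W$, problem (4) remains feasible, the constraints (2) hold, and*
$$\|x(k)\|_\infty+\|u(k)\|_\infty\le c\lambda^k\|x(0)\|_\infty+c\max_{0\le l<k}\|w(l)\|_\infty\tag{7}$$
*for all $k\ge0$. The maximum is read as zero for $k=0$.*

**Proof.** See Appendix A.5.

**Remark 2.** In the proof of Wang and Manzie (2020, Theorem 2), the disturbance enters a quadratic dissipation inequality through terms of first order, summed over all agents. The upper bound on the value function is left unspecified. Estimate (7) gives an exponential rate and a linear gain for each agent. For a single network, the additional requirements are compactness and the interior conditions of Assumptions 2 and 5, since one may take $L$ large and $g\equiv M$. A full-dimensional disturbance set is also assumed in their synthesis method.

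## 5 Necessity of the design conditions

### 5.1 Growth of the graph

On a rapidly growing graph, many agents can each gain a little from a large deviation of one agent. The cooperative optimum then produces that deviation.

**Theorem 3.** *Let $\mathfrak G$ be a class of finite connected graphs of uniformly bounded degree. The following statements are equivalent.*

1. *The graphs in $\mathfrak G$ have a common subexponential growth bound.*
2. *For every $L$, there are $\omega_1\in\mathcal{KL}$ and $\omega_2\in\mathcal K$ such that every $L$-regular design on a graph in $\mathfrak G$ satisfies*
$$\|x(k)\|_\infty\le\omega_1(\|x(0)\|_\infty,k)+\omega_2\big(\sup\nolimits_l\|w(l)\|_\infty\big)\tag{8}$$
*for all $k$, all $x(0)\in\mathcal F_N$ and all disturbance sequences in $\mathcal W$.*

**Proof.** See Appendix B.1.

### 5.2 The disturbance set used for the design

Assumption 2 cannot be dropped, even if no disturbance acts on the plant.

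**Theorem 4.** *There is a constant $L$ with the following property. For every integer $m\ge1$, there is a design on a chain, with $N=2$ and $\mathcal W=\{0\}$, that satisfies Assumptions 1, 3, 4 and 5 and has a feasible initial state with*
$$\|x(0)\|_\infty=1,\qquad x_M(k)=1\quad\text{for }0\le k<m .$$
*In particular, these designs have no common estimate of the form (8).*

**Proof.** See Appendix B.2.

The chains in the proof have length doubly exponential in $m$. We do not claim that this dependence is optimal.

### 5.3 The boundary of the feasible set

The margin on the initial state in Theorem 1 is also needed. Consider a chain of scalar agents with $x_1(k+1)=w_1(k)$ and $x_i(k+1)=u_i(k)+w_i(k)$ for $i\ge2$. Impose
$$|x_i|\le2,\qquad|u_i|\le1,\qquad u_1\ge2x_1-1,\qquad u_i\ge2u_{i-1}-1\quad(i\ge2).$$
Take $N=2$, $K=K_f=0$, $\ell_i=x_i^2+u_i^2$, $P_i=1$ and $\mathcal W_i=\mathcal T_i=[-\frac14,\frac14]$. Tightening changes only the constraints involving states, which become $|x_i|\le\frac74$ and $u_1\ge2x_1-\frac12$. The design is therefore $L$-regular for an absolute constant $L$.

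The state $x(0)=(1,0,\dots,0)$ is feasible, with $\bar u_i(0)=1$ and $\bar u_i(1)=0$. The constraints force $u_i(0)=1$ for every $i$. Hence (6) cannot hold on all of $\mathcal F_N$ with size-independent constants, even for $\varphi\equiv1$.

In this example the optimal cost is at least $M|x(0)|^2$. The usual quadratic upper bound on the value function over the whole feasible set is thus not uniform in $M$, although Theorem 2 applies.

## 6 A mass-spring-damper chain

We verify the assumptions for the type of system simulated by Wang and Manzie (2020), with an arbitrary number of masses. Each mass has position and velocity as its state and a force as its input. It is joined to its neighbours by springs and dampers, and the model is discretised by the Euler method with a fixed step. The physical parameters lie in fixed compact subintervals of $(0,\infty)$. All agents have the same box constraints, with the origin in the interior, and $\ell_i=|x_i|^2+u_i^2$.

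Choose $K=K_f$ to cancel the coupling forces and give every mass the same Schur matrix $F$. Choose $P\succ0$ and $\rho\in(0,1)$ with $F^\top PF\preceq\rho^2P$, and let $\mathcal E:=\{\xi:\xi^\top P\xi\le1\}$. There is $b>0$, independent of $M$, such that $(x,Kx)$ satisfies (2) for all $x\in(2b\mathcal E)^M$. Set
$$\mathcal W_i=\tfrac12(1-\rho)b\,\mathcal E,\qquad\mathcal T_i=\big\{(x_i,a_{\mathcal N_i}):x_i\in(\tfrac34b+a_i)\mathcal E,\ |a_j|\le\tfrac14b\ \text{for }j\in\mathcal N_i\big\}.$$

Then $\mathcal R(t)\subseteq(\frac12b\mathcal E)^M$, so $\bar{\mathcal Z}_i(t)\supseteq\frac34\mathcal Z_i$. For a terminal radius $r\in[\frac12b,b]$, the enlarged radius $r':=r+\frac12(1-\rho)b$ satisfies $r'\le\frac32b$ and $\rho r'\le r$. This gives Assumption 4. Since $|K|$ is bounded independently of $M$, inequality (3) holds when each $P_i$ is a sufficiently large fixed multiple of $P$.

One value of $L$ therefore serves for all $M$ and $N$, and Theorem 2 applies with $g(r)=2r+1$. The estimate includes trajectories on which the actuators saturate and cannot cancel the coupling.

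## 7 Conclusions

For uniformly regular designs on graphs of subexponential growth, robust DMPC with adaptive local terminal sets is exponentially ISS at every agent, independently of the network size and the horizon. The growth condition is exact for graph classes of bounded degree, and the conclusion can fail for nominal designs. The constants produced by the proof are conservative and are not intended as numerical design bounds. Sharper constants and early termination of the distributed solver are not addressed here.

## Appendix A Proofs in Section 4

### A.1 Proof of Lemma 1

Let $(\bar x,\bar u,a)$ be optimal at time $k$, and let $w\in\mathcal W$. Define
$$\bar x'(t)=\bar x(t+1)+A_K^tw\quad(t\le N-1),\qquad\bar u'(t)=\bar u(t+1)+KA_K^tw\quad(t\le N-2),$$
and complete these sequences by $\bar u'(N-1)=K_f\bar x'(N-1)$ and $\bar x'(N)=A_f\bar x'(N-1)$. They satisfy the nominal dynamics.

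The constraints at $t\le N-2$ hold because $\mathcal R(t+1)=\mathcal R(t)\oplus A_K^t\mathcal W$. Assumption 4 gives the constraint at $t=N-1$ and provides admissible terminal parameters. Thus $\bar x(1)+\mathcal W\subseteq\mathcal F_N$. The constraint at $t=0$ in (4) is (2).

Now let $y=\bar x(1)+w$ with $w\in\theta\mathcal W$, and put $s=(1-\theta)/L^2$. Since $y\in\mathcal F_N$, we have $\|y\|_\infty\le L$. Assumption 2 gives $sy\in(1-\theta)\mathcal W$. Hence $w+sy\in\mathcal W$ and $(1+s)y\in\mathcal F_N$. The claim follows because $1/(1+s)\le1-s/2$ and $\mathcal F_N$ is convex and contains the origin. ∎

### A.2 Proof of Lemma 2

By (3), $V_f(A_fx)\le(1-L^{-2})V_f(x)$. Therefore
$$|A_f^t|\le L(1-L^{-2})^{t/2}.\tag{9}$$
The block $(A_f^tv)_i$ depends only on the blocks $v_j$ with $d(i,j)\le t$. Thus $\|A_f^tv\|_\infty\le|A_f^t|\sqrt{g(t)}\,\|v\|_\infty$, and we may take
$$\Lambda=L\sum_{t=0}^N(1-L^{-2})^{t/2}\sqrt{g(t)} .$$
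For subexponential $g$ the infinite series converges, which proves item 1. The bound $g(t)=L^t$ is always valid, which proves item 3.

For item 2, let $\|v_t\|_\infty\le1$. Assumption 2 gives $e:=\sum_{t=0}^{N-2}A_f^tv_{t+2}\in L\mathcal R(N-1)$. Since $0\in\bar{\mathcal Z}_i(N-1)$ and $\mathcal Z_i\subseteq\mathbb B(L)$, we have $\|e\|_\infty\le L^2$. The sum in (5) equals $v_0+A_fv_1+A_f^2e$, whose norm is bounded in terms of $L$. ∎

### A.3 Auxiliary results

In this subsection, $C$ denotes positive constants depending only on $L$ and $\Lambda$. Its value may change between occurrences.

**Arrays and plans.** An *array* $z$ has blocks $z_i(t)=(z_i^x(t),z_i^u(t))$ for $t<N$, and $z_i(N)=(z_i^x(N),z_i^a)$. These correspond to the variables $\bar x,\bar u,a$ of (4). For arrays and other finite sequences, put
$$\|z\|_\infty=\max_{i,t}|z_i(t)|,\qquad\|z\|_\varphi^2=\sum_{i,t}\varphi_i|z_i(t)|^2 .$$
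The *defect* of $z$ is the sequence
$$(Dz)(t)=z^x(t+1)-Az^x(t)-Bz^u(t),\qquad0\le t<N.$$
A *plan from $x$* is an array with $Dz=0$ and $z^x(0)=x$.

**Constraints.** For $t<N$, let $h_{i,t}(z)$ be the Minkowski gauge of $\bar{\mathcal Z}_i(t)$, evaluated at the relevant entries of $z$. Define $h_{i,N}$ from $\mathcal T_i$ in the same way, and put $h=\max_{i,t}h_{i,t}$. These functions are sublinear, and Assumption 5 gives
$$0\le h_{i,t}(z)\le L^2\max_{j\in\mathcal N_i}|z_j(t)| .\tag{10}$$
A plan is feasible exactly when $h(z)\le1$, and then $\|z\|_\infty\le L$. By scaling, every $x\in(1-\sigma)\mathcal F_N$ has a plan with $h\le1-\sigma$.

**Costs.** Define
$$J_i(z)=z_i^x(N)^\top P_iz_i^x(N)+\sum_{t<N}\ell_i(z^x(t),z^u(t)),\qquad[z]_\varphi^2=\sum_i\varphi_iJ_i(z).$$
Each $J_i$ is a positive semidefinite quadratic form, so $[\cdot]_\varphi$ is a seminorm. Problem (4) minimises $\sum_iJ_i$.

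**Weights.** We only use $\beta$-weights with $\beta\le1$. For these, $|\varphi_j/\varphi_i-1|\le2\beta$ whenever $j\in\mathcal N_i$. Both $\varphi^{-1}$ and $\varphi^{1/2}$ are again $\beta$-weights. Moreover,
$$\|z^x\|_\varphi^2+\|z^u\|_\varphi^2\le L[z]_\varphi^2,\qquad[z]_\varphi\le C\|z\|_\varphi .\tag{11}$$
We repeatedly use the following consequence of the Schur test. If a block matrix vanishes outside the pairs $j\in\mathcal N_i$ and its blocks have norm at most $b$, then its norms induced by $|\cdot|$, $\|\cdot\|_\infty$ and $\|\cdot\|_\varphi$ are at most $2Lb$.

The first lemma will be used to remove defects. Given a state $e_0$ and a sequence $f$, let $E(e_0,f)$ be the array defined by
$$E^x(0)=e_0,\qquad E^x(t+1)=A_fE^x(t)+f(t),\qquad E^u(t)=K_fE^x(t),\qquad E^a=0 .$$
Its defect is $f$.

**Lemma 3.** *There is $\beta_0\in(0,1]$, depending only on $L$ and $\Lambda$, such that every $\beta_0$-weight $\varphi$ satisfies*
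$$\|E(e_0,f)\|_\varphi\le C(\|e_0\|_\varphi+\|f\|_\varphi),\qquad\|\varphi E(e_0,f)\|_\infty\le C(\|\varphi e_0\|_\infty+\|\varphi f\|_\infty).$$

**Proof.** Since $K_f$ is local and bounded, it suffices to bound $E^x$. For $\varphi\equiv1$, the first bound follows from (9) and Young's convolution inequality. The second follows from (5).

For a $\beta$-weight $\psi$, the sequence $y=\psi E^x$ satisfies
$$y(t+1)=A_fy(t)+(\psi A_f\psi^{-1}-A_f)y(t)+\psi f(t).$$
The matrix in parentheses has blocks $(\psi_i/\psi_j-1)A_{f,ij}$, so its norm is at most $C\beta$. In either unweighted norm, we obtain
$$\|y\|\le C\big(\|\psi e_0\|+\|\psi f\|+\beta\|y\|\big).$$
For small $\beta$, the last term can be absorbed on the left. Take $\psi=\varphi^{1/2}$ for the first bound and $\psi=\varphi$ for the second. ∎

The second lemma changes the initial state of a strictly feasible plan. It switches to another plan only near the agents whose state changes substantially.

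**Lemma 4.** *For each $\sigma\in(0,1)$, there is $\Gamma(\sigma)$, depending only on $\sigma$, $L$ and $\Lambda$, with the following property. Let $z$ and $p$ be plans from $x$ and $x'$, respectively, with $h(z),h(p)\le1-\sigma$. Then there is a plan $z'$ from $x'$ such that $h(z')\le1-\sigma/2$ and*
$$\|z'-z\|_\varphi\le\Gamma(\sigma)\|x'-x\|_\varphi$$
*for every $\beta_0$-weight $\varphi$.*

**Proof.** Let $r\ge1$ be an integer to be fixed below. Define
$$S=\{i:|x_i'-x_i|>1/r\},\qquad\chi_i(t)=\max\Big\{0,\,1-\frac{d(i,S)+t}{r}\Big\},$$
with $\chi=0$ if $S$ is empty. Put $q=p-z$, so that $Dq=0$ and $\|q\|_\infty\le2L$. The array $\chi q$, with blocks $\chi_i(t)q_i(t)$, has defect
$$(D(\chi q))_i(t)=\sum_{j\in\mathcal N_i}\big(\chi_i(t+1)-\chi_j(t)\big)A_{ij}q_j^x(t)+\big(\chi_i(t+1)-\chi_i(t)\big)B_iq_i^u(t).$$
Hence $\|D(\chi q)\|_\infty\le C/r$. The vector $e_0=(1-\chi(0))(x'-x)$ vanishes on $S$, so $\|e_0\|_\infty\le1/r$. Set
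$$z'=z+\chi q+E(e_0,-D(\chi q)).$$
This is a plan from $x'$. By Lemma 3, its last summand has maximum norm at most $C/r$.

Fix $(i,t)$. On the blocks $(j,t)$ with $j\in\mathcal N_i$, the array $z+\chi q$ differs by at most $2L/r$ from the convex combination $(1-\chi_i(t))z+\chi_i(t)p$. Sublinearity and (10) give $h_{i,t}(z')\le1-\sigma+C/r$. Choose $r$ so that $C/r\le\sigma/2$.

The array $\chi q$ vanishes unless $t<r$ and $d(i,S)<r$. At most $L^r$ agents lie within distance $r$ of a given $j\in S$, and each has weight at most $e^r\varphi_j$. Therefore
$$\|\chi q\|_\varphi^2\le4L^2r(eL)^r\sum_{j\in S}\varphi_j\le4L^2r^3(eL)^r\|x'-x\|_\varphi^2 .$$
Finally, $\|D(\chi q)\|_\varphi\le C\|\chi q\|_\varphi$ and $\|e_0\|_\varphi\le\|x'-x\|_\varphi$. Lemma 3 completes the proof. ∎

The third lemma is the main step. It compares the optimal plan with a strictly feasible plan in the weighted cost.

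**Lemma 5.** *There is $C_1$, depending only on $L$ and $\Lambda$, with the following property. Let $z^*$ be an optimal plan from $x$, and let $z$ be a plan from $x$ with $h(z)\le1-\sigma$, where $\sigma\in(0,1)$. If $\beta\le\beta_0$ and $C_1\beta\le\sigma$, then every $\beta$-weight $\varphi$ satisfies*
$$[z^*]_\varphi\le(1+C_1\beta)[z]_\varphi .$$

**Proof.** Put $q=z-z^*$. This is a plan from the origin with $\|q\|_\infty\le2L$. We have
$$\big(\varphi^{-1}D(\varphi q)\big)_i(t)=\sum_{j\in\mathcal N_i}(1-\varphi_j/\varphi_i)A_{ij}q_j^x(t).$$
Let $e=\varphi^{-1}E(0,-D(\varphi q))$. Apply Lemma 3 with the weight $\varphi^{-1}$, noting that $\|\varphi^{-1}y\|_\varphi=\|y\|_{\varphi^{-1}}$. Together with (11), this gives
$$\|e\|_\infty\le C\beta,\qquad\|e\|_\varphi\le C\beta[q]_\varphi .\tag{12}$$
By construction, $v=\varphi(q+e)$ is a plan from the origin.

For each agent $i$, write $v=\varphi_i(q+e^{(i)})$, where
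$$e^{(i)}_j(t)=(\varphi_j/\varphi_i-1)q_j(t)+(\varphi_j/\varphi_i)e_j(t).$$
By (10) and (12), $h_{i,t}(e^{(i)})\le C\beta$. The form $J_i$ involves only states and inputs in $\mathcal N_i$, so (11) and (12) also give
$$\Big(\sum_i\varphi_iJ_i(e^{(i)})\Big)^{1/2}\le C\beta[q]_\varphi .\tag{13}$$

We next check that $v$ is a feasible direction at $z^*$. For $0<\tau\le1/\max_j\varphi_j$ and each $i$,
$$z^*+\tau v=(1-\tau\varphi_i)z^*+\tau\varphi_i(z+e^{(i)}).$$
Consequently, if $C_1$ is large enough,
$$h_{i,t}(z^*+\tau v)\le1-\tau\varphi_i+\tau\varphi_i(1-\sigma+C\beta)\le1 .$$
Thus $z^*+\tau v$ is a feasible plan from $x$.

Let $\langle\cdot,\cdot\rangle_i$ be the symmetric bilinear form of $J_i$. First-order optimality of $z^*$ yields
$$0\le\sum_i\langle z^*,v\rangle_i=\sum_i\varphi_i\langle z^*,z-z^*+e^{(i)}\rangle_i .$$
The Cauchy–Schwarz inequality and (13) imply
$$[z^*]_\varphi\le[z]_\varphi+C\beta\big([z]_\varphi+[z^*]_\varphi\big).$$
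Take $C_1\ge4C$. Then $C\beta\le1/4$ and $(1+C\beta)/(1-C\beta)\le1+C_1\beta$. ∎

The last lemma is a weighted form of the usual cost decrease.

**Lemma 6.** *Let $z$ be an optimal plan from $x$. Let $z^+$ be the shifted plan of Appendix A.1 with $w=0$. There is $C_2$, depending only on $L$, such that every $\beta$-weight with $\beta\le1$ satisfies*
$$[z^+]_\varphi^2\le(1+C_2\beta)[z]_\varphi^2-\|x\|_\varphi^2/L .$$

**Proof.** Define
$$G_i(y)=(A_fy)_i^\top P_i(A_fy)_i+\ell_i(y,K_fy)-y_i^\top P_iy_i .$$
With $y=z^x(N)$, we have
$$[z^+]_\varphi^2-[z]_\varphi^2=-\sum_i\varphi_i\ell_i(x,z^u(0))+\sum_i\varphi_iG_i(y).$$
The first term is at most $-\|x\|_\varphi^2/L$.

Each $G_i$ is a quadratic form in $y_{\mathcal N_i}$ whose norm is bounded in terms of $L$. Since $\varphi_iG_i(y)=G_i(\varphi_i^{1/2}y)$,
$$\big|\varphi_iG_i(y)-G_i(\varphi^{1/2}y)\big|\le C\beta\sum_{j\in\mathcal N_i}\varphi_j|y_j|^2 .$$
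Inequality (3), applied to $\varphi^{1/2}y$, gives $\sum_iG_i(\varphi^{1/2}y)\le0$. The second term is therefore at most $C\beta\|y\|_\varphi^2$, and (11) finishes the proof. ∎

### A.4 Proof of Theorem 1

Put $\sigma=(1-\theta)/(2L^2)$. By Lemma 1, every state $x(k)$ and every nominal successor $\hat x(k):=Ax(k)+Bu(k)$ lies in $(1-\sigma)\mathcal F_N$.

*Choice of constants.* Apply Lemma 4 with $z=0$ and use (11). Every $x\in(1-\sigma)\mathcal F_N$ then has a plan $p(x)$ such that
$$h(p(x))\le1-\sigma/2,\qquad[p(x)]_\varphi\le\Gamma_1\|x\|_\varphi\tag{14}$$
for all $\beta_0$-weights. Here $\Gamma_1\ge1$ depends only on $L$, $\Lambda$ and $\theta$. Define
$$\eta=\frac1{32L\Gamma_1^2},\qquad\nu=\frac{\eta}{\sqrt L\,\Gamma_1},\qquad\beta=\min\Big\{\beta_0,\ \frac{\nu\sigma}{4C_1},\ \frac{2\eta}{C_2}\Big\}.$$
In particular, $C_1\beta\le\eta$. Fix a $\beta$-weight $\varphi$. Let $z_k^*$ be an optimal plan at time $k$, and put $Y_k=[z_k^*]_\varphi$.

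*Comparison with the state.* Lemma 5, (14) and (11) give
$$Y_k\le2\Gamma_1\|x(k)\|_\varphi,\qquad\max\{\|x(k)\|_\varphi,\|u(k)\|_\varphi,\|\hat x(k)\|_\varphi\}\le\sqrt L\,Y_k .\tag{15}$$

*Shifting.* The shifted plan $z^+$ of $z_k^*$ is a feasible plan from $\hat x(k)$. By Lemma 6 and (15),
$$[z^+]_\varphi^2\le(1+2\eta-8\eta)Y_k^2,$$
so $[z^+]_\varphi\le(1-3\eta)Y_k$.

*Creating a margin.* Let $\tilde z=(1-\nu)z^++\nu p(\hat x(k))$. This is a plan from $\hat x(k)$. By (14) and (15),
$$h(\tilde z)\le1-\nu\sigma/2,\qquad[\tilde z]_\varphi\le(1-3\eta)Y_k+\nu\Gamma_1\sqrt L\,Y_k=(1-2\eta)Y_k .$$

*Adding the disturbance.* The state $x(k+1)=\hat x(k)+w(k)$ has a plan with $h\le1-\sigma$. Apply Lemma 4 to $\tilde z$ and this plan, with margin $\nu\sigma/2$. We obtain a plan $z'$ from $x(k+1)$ with
$$h(z')\le1-\nu\sigma/4,\qquad[z']_\varphi\le(1-2\eta)Y_k+\Gamma_2\|w(k)\|_\varphi,$$
where $\Gamma_2$ depends only on $L$, $\Lambda$ and $\theta$.

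*Optimising again.* Since $C_1\beta\le\nu\sigma/4$, Lemma 5 applies to $z'$. It gives
$$Y_{k+1}\le(1+\eta)[z']_\varphi\le(1-\eta)Y_k+2\Gamma_2\|w(k)\|_\varphi .$$
Iterating this inequality and using (15) proves (6) with $\lambda=1-\eta$. ∎

### A.5 Proof of Theorem 2

Feasibility and constraint satisfaction follow from Lemma 1. In particular,
$$\|x(k)\|_\infty+\|u(k)\|_\infty\le2L\quad\text{for all }k.\tag{16}$$
Fix $k$ and let $\omega=\max_{l<k}\|w(l)\|_\infty$. If $\omega>1/(2L)$, the right-hand side of (16) is at most $4L^2\omega$, and (7) follows. We may therefore assume $w(l)\in\frac12\mathcal W$ for $l<k$. Later disturbances do not affect the claim, so we set them to zero.

Take $\Lambda$ from item 1 of Lemma 2. Let $c,\beta,\lambda$ be given by Theorem 1 for $\theta=1-1/(4L^2)$. Since $g$ is subexponential,
$$\Sigma:=\sum_{r\ge0}g(r)e^{-\beta r}<\infty .$$
For $\varphi_j=e^{-\beta d(i,j)}$, we have $|v_i|\le\|v\|_\varphi\le\sqrt\Sigma\,\|v\|_\infty$. Hence, whenever $k_0\le k$ and $x(k_0)\in\theta\mathcal F_N$, Theorem 1 yields
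$$\|x(k)\|_\infty+\|u(k)\|_\infty\le2c\sqrt\Sigma\,\Big(\lambda^{k-k_0}\|x(k_0)\|_\infty+\frac{\omega}{1-\lambda}\Big).\tag{17}$$

By Lemma 3 and (10), the plan $E(x,0)$ satisfies $h(E(x,0))\le C\|x\|_\infty$. There is thus $r_0>0$, depending only on $L$ and $g$, such that $\|x\|_\infty\le r_0$ implies $x\in\theta\mathcal F_N$.

If $\|x(0)\|_\infty\le r_0$, use (17) with $k_0=0$. Otherwise, (16) proves the claim for $k=0$. For $k\ge1$, Lemma 1 gives $x(1)\in\theta\mathcal F_N$, and $\|x(1)\|_\infty\le L\le(L/r_0)\|x(0)\|_\infty$. Then use (17) with $k_0=1$. Enlarging $c$ gives (7) in all cases. ∎

## Appendix B Proofs in Section 5

### B.1 Proof of Theorem 3

Theorem 2 shows that item 1 implies item 2. Suppose that item 1 fails. Then there is $\gamma>0$ such that, for arbitrarily large $\bar r$, some graph in $\mathfrak G$ has a ball of radius $\bar r$ with at least $e^{4\gamma\bar r}$ agents. Let $o$ be its centre. For large $\bar r$, there is $1\le r\le\bar r$ such that the set $S$ of agents at distance exactly $r$ from $o$ has size
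$$n\ge e^{4\gamma\bar r}/(\bar r+1).$$

*The design.* Take a breadth-first tree rooted at $o$, and keep only the agents in $S$ and their ancestors. Let $n_i$ be the number of agents of $S$ in the subtree rooted at $i$. For $i\ne o$ in this tree, let $\pi(i)$ be the parent of $i$, and put $s_i=(n_i/n_{\pi(i)})^{1/2}$. The numbers $s_i^2$ sum to one over the children of each non-leaf. Hence the symmetric matrix $H$ defined by
$$x^\top Hx=\sum_{i\ne o\text{ in the tree}}(x_i-s_ix_{\pi(i)})^2$$
satisfies $0\preceq H\preceq4I$.

Use scalar agents with $A=B=I$, $K=K_f=-I$ and $N=2$. Impose $|x_i|,|u_i|\le2$, and let $\mathcal W_i=\mathcal T_i=[-1,1]$. The tightened constraints at $t=1$ are $|x_i|,|u_i|\le1$. With $\mu=3/\gamma^2$, set
$$\ell_i=x_i^2+u_i^2+\mu(x_i-s_ix_{\pi(i)})^2,\qquad P_i=p:=2+4\mu .$$
The last term of $\ell_i$ is omitted at $o$ and outside the tree. Since $A_K=A_f=0$, Assumptions 1–5 hold with an $L$ that depends only on $\gamma$ and the degree bound.

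*The response.* Start at $x(0)=0$, so that $u(0)=0$. Let $w_i(0)=\varepsilon>0$ on $S$, and let all other disturbances vanish. At time 1, first ignore the inequality constraints in (4). The optimal $\xi=\bar x(1)$ then satisfies
$$(\kappa I+\mu H)\xi=w(0),\qquad\kappa:=2+\frac p{1+p}\le3,$$
and $\bar u(1)=-p\xi/(1+p)$.

Put $\xi_i=\sqrt{n_i}\,y_{d(o,i)}$ on the tree and $\xi_i=0$ elsewhere. Summing over the children $j$ of a non-leaf $i$ gives $\sum_js_j\sqrt{n_j}=\sqrt{n_i}$. The linear system therefore reduces to
$$\kappa y_l+\mu(2y_l-y_{l-1}-y_{l+1})=\begin{cases}0,&0\le l<r,\\ \varepsilon,&l=r,\end{cases}$$
with the conventions $y_{-1}=y_0$ and $y_{r+1}=y_r$.

Define $\zeta>0$ by $2\mu(\cosh\zeta-1)=\kappa$. Then $\zeta^2\le\kappa/\mu\le\gamma^2$. The equations for $l<r$ give
$$y_l=y_0\,\frac{\cosh(\zeta(l+\frac12))}{\cosh(\zeta/2)},\qquad0\le l\le r.$$
Summing all the equations gives $\kappa\sum_{l=0}^ry_l=\varepsilon$. Thus $0<y_l\le y_0e^{\gamma r}$, and
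$$\xi_o=\sqrt n\,y_0\ge\frac{\varepsilon\sqrt n\,e^{-\gamma r}}{3(r+1)} .$$

Choose $\varepsilon$ so that $\|\xi\|_\infty=1$. Then
$$\varepsilon\le3(\bar r+1)^{3/2}e^{-\gamma\bar r},$$
which tends to zero as $\bar r\to\infty$. Once $\varepsilon\le1$, the disturbance is admissible and the unconstrained solution satisfies all constraints of (4). It is then the DMPC solution, and $\|x(2)\|_\infty=1$. Estimate (8) would give $1\le\omega_2(\varepsilon)$ for arbitrarily small $\varepsilon$, which is impossible. ∎

### B.2 Proof of Theorem 4

*The design.* Divide the chain into consecutive blocks $I_1,\dots,I_m$, with
$$|I_m|=1,\qquad|I_j|=13\big(|I_{j+1}|+\dots+|I_m|\big)^2\quad(j<m).$$
Agent $i$ has a scalar state and two scalar inputs $(u_i,v_i)$, and $x_i(k+1)=u_i(k)$. The constraints are $|x_i|,|u_i|\le1$, $|v_i|\le3$ and, for $i\ge2$,
$$u_i\ge u_{i-1}+x_i-1,\tag{18}$$
$$v_{i-1}\ge v_i+x_i-1\quad\text{if }i-1\text{ and }i\text{ are in the same block},\tag{19}$$
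$$v_{i-1}+u_i\ge3x_{i-1}-1\quad\text{if }i\text{ is the first agent of a block}.\tag{20}$$

Take $N=2$, $\mathcal W=\{0\}$, $K=K_f=0$, $\ell_i=x_i^2+u_i^2+v_i^2$, $P_i=1$ and $\mathcal T_i=[-\frac13,\frac13]$. Assumptions 1, 3, 4 and 5 hold with an absolute constant $L$. Every $x\in[-1,1]^M$ is feasible: use $(u_i,v_i)=(0,2)$ at the first step and zero inputs at the second.

*Claim.* If $j<m$ and $x_i=1$ on $I_j\cup\dots\cup I_m$, then the optimal plan has $\bar u_i(0)=1$ on $T:=I_{j+1}\cup\dots\cup I_m$.

Let $f$ be the first agent of $T$. Put $n=|T|$ and $\delta=1-\bar u_f(0)\ge0$. By (18), $\bar u_i(0)\ge1-\delta$ on $T$, so it suffices to prove $\delta=0$. By (20) and (19), $\bar v_i(0)\ge1+\delta$ on $I_j$.

Modify the first step by lowering $\bar v_i(0)$ by $\delta$ on $I_j$ and raising $\bar u_i(0)$ to $1$ on $T$. All constraints at $t=0$ remain valid. The predicted states $\bar x_i(1)$ increase by at most $\delta$ on $T$ and are unchanged elsewhere.

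At the second step, for $i\in T$, replace the inputs by
$$\bar u_i'(1)=\min\{\tfrac13,\ \bar u_i(1)+\delta(i-f+1)\},\qquad\bar v_i'(1)=\min\{3,\ \bar v_i(1)+3\delta(M-i+1)\}.$$
The terminal constraint gives $|\bar u_i(1)|\le\frac13$ for all $i$, so neither input decreases. We check the constraints at $t=1$ as follows.

- If the left-hand variable of (18) or (19) reaches its cap, the constraint holds because states are at most $1$. Otherwise, its increment covers the increase of the right-hand side.
- In (20) with $i-1\in T$, either $\bar v_{i-1}(1)$ increases by at least $3\delta$, or it reaches $3$. In the latter case the left-hand side is at least $3-\frac13>2$.
- In (20) with $i=f$, only $\bar u_f(1)$ changes, and it does not decrease.

The box and terminal constraints also hold, so the modified plan is feasible.

For each agent in $T$, the cost increases by at most $4\delta+\frac43n\delta+18n\delta\le24n\delta$. For each agent in $I_j$, it decreases by $\delta(2\bar v_i(0)-\delta)\ge2\delta$. The total change is at most
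$$24n^2\delta-2|I_j|\delta=-2n^2\delta .$$
Optimality forces $\delta=0$, which proves the claim.

Start from $x(0)=(1,\dots,1)$. By induction, $x_i(k)=1$ on $I_{k+1}\cup\dots\cup I_m$ for every $k<m$. In particular, $x_M(k)=1$ for these $k$. ∎
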